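# Cache-Aided Fading Broadcast Channels at High SNR: Exact Rates for Three-User Classes and Undecidability for $K$ Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching over a $K$-user fast-fading broadcast channel, layered erasure or scalar Gaussian, whose state is known only to the receivers. Placement is central, requests are distinct, and the normalized cache size $\mu$ lies in $[1-2/K,\,1-1/K]$. We consider the optimum source rate in the high-SNR limit, which for the erasure model is the limit of long packets. Reisizadeh, Maddah-Ali and Mohajer left open the gap between their linear programming bounds for non-degraded channels. We prove that in this limit no linear program or single-letter formula closes the gap in general. At $\mu=1-2/K$ it is undecidable whether the rate equals a given rational number, and for one fixed $K$ the rate has no finite formula built from arithmetic, logarithms and optimization. The proof pairs a new converse with tensor codes and uses recent theorems on the entropy cone. The same tools give the exact high-SNR rate of three users in two cases: two layers with equal ergodic capacities, and at most three layers with a single bottleneck user. In the example where the known bounds are $1.5$ and $1.61$, the long-packet rate is $135/88$.

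**Index Terms:** Coded caching, fading broadcast channel, product-matrix codes, entropy region, undecidability.

## I. Introduction

Coded caching turns individual requests into multicast messages [2]. On a wireless link, the receivers of a message have different fading statistics, and under fast fading the transmitter knows only these statistics. Two special cases are well understood. Without caches, the layered erasure broadcast channel has a capacity region given by a linear program [3], [4]. With central placement, integer $K\mu$ and a degraded channel, the optimum source rate is again a linear program [1].

For non-degraded channels, Reisizadeh, Maddah-Ali and Mohajer [1] gave an achievable linear program and an upper bound. The two differ already for three users, and closing the gap was left open. We show that at high SNR both can be loose, and that the general problem has no answer of their kind.

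**Related Works.** Caching over degraded channels is studied in [5]–[7]. Three-receiver channels with degraded message sets are studied by Nair and El Gamal [8]. Nair and Yazdanpanah [9] showed that single-letter superposition coding is suboptimal for a product erasure channel of this type.

Our two-layer code is a form of the product-matrix construction of Rashmi, Shah and Kumar [10], and its masking is ramp secret sharing [11]. The derivative formula in our converse is familiar from EXIT functions [12]. Concavity along nonnegative directions is a standard property of multilinear extensions [13].

Chan and Grant [14] encoded entropy functions in wired networks, and Li [15] proved network coding undecidable. We use theorems of Kühne and Yashfe [16], Yashfe [17] and Chen [18] as black boxes. Wydaeghe [19] proved that the capacities of Gaussian relay and interference networks can be uncomputable. These network reductions choose a topology with many transmitters. Here there is one antenna and one hop, the caches are fixed and symmetric, and only the fading laws can be chosen.

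**Contributions.** All results concern central placement, apart from a corollary without caches.

- We give an upper bound for three users under an ordering condition, which every channel with at most three layers satisfies. Tensor codes attain it at high SNR when one user is the bottleneck (Theorem 1), and for two layers with equal ergodic capacities (Theorem 2).
- We obtain the long-packet capacity region of every three-receiver product erasure channel with the message sets of [9] (Corollary 1).
- We encode every polymatroid in the fading laws of a channel (Theorem 3). It follows that the high-SNR rate is undecidable and has no single-letter formula (Theorem 4).

**Outline of the Paper.** Sections II and III contain the model and the results. Section IV presents the codes. Sections V–VII prove the theorems, and Section VIII concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$, and $\langle x\rangle=\min(x^+,1)$. For vectors, the symbols $\le$, $\wedge$ (minimum), $\vee$ (maximum) and $(\cdot)^+$ act coordinatewise. Logarithms are binary.

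## II. Problem Formulation

### A. Channel Model

A channel has $m$ layers with widths $w_1,\dots,w_m\ge0$. User $k$ has an i.i.d. state sequence $L_k[t]\in\{0,\dots,m\}$, which it knows and the transmitter does not. Put
$$F_k(\ell)=\mathbb P[L_k\ge\ell],\qquad C_k=\sum_\ell w_\ell F_k(\ell).$$
Thus $C_k$ is the normalized ergodic capacity of user $k$, and $F_k$ lies in
$$\mathcal K=\{x:\ 1\ge x_1\ge\dots\ge x_m\ge0\}.$$
For an integer scale $b$ we consider two models.

*Erasure model.* The input $X_t$ consists of packets $X_t(1),\dots,X_t(m)$, where packet $\ell$ has $\lfloor w_\ell b\rfloor$ bits. User $k$ receives the first $L_k[t]$ packets. This is the channel of [1] with its levels grouped into layers. Every channel of [1] arises with $b=1$ and unit widths.

*Gaussian model.* Let $B_L=\sum_{\ell\le L}\lfloor w_\ell b\rfloor$. User $k$ receives $Y_{k,t}=2^{B_{L_k[t]}}X_t+\zeta_{k,t}$. The input is real with average power at most one, and the noise is independent standard white Gaussian.

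### B. Joint Source-Channel Coding Framework

There are $N\ge K$ independent uniform files of $nf$ bits, and delivery takes $n$ channel uses. The requests $d_1,\dots,d_K$ are distinct.

For $1-2/K\le\mu\le1-1/K$, central placement [1], [2] splits each file $W_i$ as follows. For each pair of users, a subfile $W_i^{jk}$ of $\alpha nf$ bits is cached by everyone except $j$ and $k$. For each user, a subfile $W_i^{k}$ of $\alpha_0nf$ bits is cached by everyone except $k$. Here
$$\alpha=\frac{2\,(K(1-\mu)-1)}{K(K-1)},\qquad \alpha_0=1-\mu-(K-1)\alpha .$$
We write $Z_k$ for the cache of user $k$, and $\gamma=\alpha_0+K\alpha=1-\mu+\alpha$.

Let $f_b$ be the supremum of the source rates $f$ at which all users can decode with vanishing error probability as $n\to\infty$. The **high-SNR rate** is
$$f_\infty=\limsup_{b\to\infty}f_b/b .$$
Every statement about $f_\infty$ below holds in both models.

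**Definition 1.** A *polymatroid* on a finite set $E$ is a monotone submodular function $\rho:2^E\to\mathbb R$ with $\rho(\varnothing)=0$.

- It is *linear* if it is a positive multiple of $A\mapsto\dim\sum_{e\in A}V_e$, for subspaces $V_e$ over a finite field.
- It is *almost linear* if it is a limit of linear polymatroids.
- It is *almost entropic* if it is a limit of entropy functions $A\mapsto H(\xi_e:e\in A)$ of finite random variables. These limits form a closed convex cone.

## III. Main Results

We begin with three users. Put $g=F_1\wedge F_2$ and $a=F_1\vee F_2$, and let
$$\mathcal L_1=\{\ell:F_1(\ell)>F_2(\ell)\},\qquad \mathcal L_2=\{\ell:F_2(\ell)>F_1(\ell)\}.$$
For $\ell\in\mathcal L_1\cup\mathcal L_2$ let $\kappa_\ell=\big\langle (a_\ell-F_3(\ell))/(a_\ell-g_\ell)\big\rangle$. Define
$$\Delta(R)=\max_{v,\pi}\ \ v\cdot(g-F_3)^+ +\sum_{\ell\in\mathcal L_1,\ \ell'\in\mathcal L_2}\pi_{\ell\ell'}\,\kappa_\ell\,\kappa_{\ell'}\tag{1}$$
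subject to $0\le v\le w$, $\pi\ge0$ and
$$\sum_{\ell'}\pi_{\ell\ell'}\le v_\ell(a_\ell-g_\ell),\qquad \sum_{\ell}\pi_{\ell\ell'}\le v_{\ell'}(a_{\ell'}-g_{\ell'}),\qquad v\cdot g+\sum_{\ell,\ell'}\pi_{\ell\ell'}\le R.$$
This quantity measures how much of a rate-$R$ message for users 1 and 2 can be kept from interfering at user 3.

The converse needs an ordering condition.

**(S)** For at least one $i\in\{1,2\}$, whenever $\ell,\ell+1\in\mathcal L_i$ we have $\kappa_\ell\le\kappa_{\ell+1}$ or $a_{\ell+1}\le g_\ell$.

Condition (S) holds if $m\le3$, since some $\mathcal L_i$ then has at most one element. It also holds, for any $m$, if $F_3$ is a mixture of $F_1$ and $F_2$.

**Theorem 1 (Three Users, One Bottleneck).** *Let $K=3$ and $1/3\le\mu\le2/3$, and assume (S). Let $f^\sharp$ be the largest $f$ with*
$$\gamma f\le C_3+\Delta(\alpha f).$$
*Then $f_\infty\le f^\sharp$, and in the erasure model $f_b\le bf^\sharp$ for every $b$. If $\gamma f^\sharp\le\min(C_1,C_2)$, then $f_\infty=f^\sharp$.*

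Since $\Delta(R)\le R$, we have $\gamma f^\sharp\le C_3\big(1+\frac{\alpha}{1-\mu}\big)$. So whenever $C_3<\min(C_1,C_2)$, the last hypothesis holds on an interval of cache sizes ending at $2/3$. It holds on the whole range if $\min(C_1,C_2)\ge\frac32C_3$.

**Corollary 1 (Product Erasure Channels).** *Suppose that packets are erased independently across layers, with arbitrary success probabilities $F_k(\ell)$, and that there are no caches. A message of rate $bR_0$ is for all three users, and a message of rate $bR$ is for users 1 and 2. As $b\to\infty$, the region of achievable pairs $(R_0,R)$ tends to*
$$R_0+R\le\min\{C_1,\ C_2,\ C_3+\Delta(R)\}.$$

**Theorem 2 (Three Users, Equal Capacities).** *Let $K=3$, $1/3\le\mu\le2/3$ and $m=2$, with positive widths. Suppose $C_1=C_2=C_3=C$ and the users are not all identical. Label them so that $F_1(1)\ge F_2(1)\ge F_3(1)$. Write $F_2=\lambda F_1+(1-\lambda)F_3$ and $D_0=w_1(F_1(1)-F_3(1))$. Then*
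$$f_\infty=\frac{C^2}{\gamma C-\alpha\lambda(1-\lambda)D_0}.$$

**Example 1.** The non-degraded example of [1] has $\mu=1/3$, $w=(1,2)$ and
$$F_1=(0.9,0.3),\qquad F_2=(0.7,0.4),\qquad F_3=(0.5,0.5).$$
The bounds of [1] scale linearly in $b$ and give $1.5\le f_b/b\le1.61$. Here $C=1.5$, $\lambda=1/2$ and $D_0=0.4$, so
$$f_\infty=135/88\approx1.534 .$$
Our converse applies to every $b$, so the upper bound of [1] is loose at $b=1$. The scheme of [1] is suboptimal for all large $b$. $\diamond$

We now let the number of users grow.

**Theorem 3 ($K$ Users and Polymatroids).** *To each polymatroid $\rho$ on $[p]$ one can associate a channel with $K=2^p+1$ users and $p+2$ layers, and a number $f_\rho$. The widths, the probabilities and $f_\rho$ are explicit rational functions over $\mathbb Q$ of the values of $\rho$. At $\mu=1-2/K$:*

1. *$f_\infty\le f_\rho$;*
2. *$f_\infty=f_\rho$ if $\rho$ is almost linear;*
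3. *$f_\infty<f_\rho$ if $\rho$ is not almost entropic.*

Say that a function *has a finite formula* if its graph is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, with real constants allowed. This covers every finite expression in arithmetic operations, logarithms, and suprema and infima over finitely many real variables. In particular, it covers linear and semidefinite programs of fixed size, and information expressions whose variables have bounded alphabets.

**Theorem 4 (No General Solution).** *Consider central placement at $\mu=1-2/K$.*

1. *No algorithm decides, given $K$, a channel with rational widths and probabilities, and a rational number $r$, whether $f_\infty=r$.*
2. *There are fixed $K$ and $m$ for which the function $(w,F_1,\dots,F_K)\mapsto f_\infty$ has no finite formula.*

## IV. An Achievable Scheme: Tensor Codes

As in [2], the transmitter forms
$$M_0=\bigoplus_kW_{d_k}^{k},\qquad M_j=\bigoplus_{k\ne j}W_{d_k}^{jk}\quad(j\in[K]).$$
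It suffices to deliver $M_0$, of rate $\alpha_0f$, to everyone, and $M_j$, of rate $\alpha f$, to everyone except $j$. We encode $M_j$ so that it occupies few dimensions at user $j$.

Fix a set $E$ of layers, thresholds $0\le g_e<a_e\le1$, and a linear polymatroid $\rho$ on $E$. Let $\hat\rho(\theta)=\mathbb E\rho(A)$, where $A$ contains each $e$ independently with probability $\theta_e$. The **tensor profile** of these data is
$$h(x)=\sum_{e\in E}v_e\min(x_e,g_e)+\hat\rho(\theta),\qquad \theta_e=\Big\langle\frac{x_e-g_e}{a_e-g_e}\Big\rangle,\qquad v_e=\frac{\rho(e)}{a_e-g_e}.\tag{2}$$
We call $v_e$ its *width* on layer $e$. Two cases will recur.

- A *threshold profile* uses one layer with $g_e=0$. It equals $v_e\min(x_e,a_e)$.
- A *pair profile of mass $\pi$* uses two layers $e,e'$, with $\rho=\pi$ on nonempty sets. Then $\hat\rho=\pi\,[1-(1-\theta_e)(1-\theta_{e'})]$.

Profiles of zero mass, width or threshold are omitted.

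To realize (2), write $\rho=c\rho_0$, where $\rho_0(A)$ is the joint rank of surjective linear maps $\phi_e:\mathbb F_q^r\to\mathbb F_q^{\rho_0(e)}$, $e\in A$. Take $n$ slots, and extend the field so that $q\ge n$. Put
$$G_e=\lfloor g_en\rfloor,\qquad n_e=\lceil(a_e-g_e)n\rceil,\qquad \Pi=\prod_en_e.$$

Start from a tensor in $\mathbb F_q^r\otimes\bigotimes_e\mathbb F_q^{n_e}$. For layer $e$, apply $\phi_e$ to the first factor and slice the result along factor $e$. This gives $n_e$ vectors $S_{e,i}$ of length $P_e=\rho_0(e)\Pi/n_e$. Take $G_e$ further free vectors $Q_{e,i}$ of that length. The packets of layer $e$ are the values, at $n$ distinct field elements, of
$$\sum_{0\le i<G_e}Q_{e,i}\,z^i+\sum_{0\le i<n_e}S_{e,i}\,z^{G_e+i}.$$
As the tensor and the $Q_{e,i}$ vary, we obtain a linear code.

**Lemma 1.** *The projection of this code onto any $s_e$ packets of each layer $e$ has dimension*
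$$\sum_eP_e\min(s_e,G_e)+\Pi\,\hat\rho_0\Big(\big(\langle (s_e-G_e)/n_e\rangle\big)_{e\in E}\Big).$$

The proof is in the appendix. Now place $\lfloor cn\Lambda/\Pi\rfloor$ independent copies side by side. They use at most $\Lambda v_e$ symbols per packet of layer $e$. Let $\Lambda\to\infty$ and then $n\to\infty$. By Lemma 1 and the law of large numbers, the dimension seen by user $k$, divided by $n\Lambda$, tends in probability to $h(F_k)$.

**Proposition 1.** *Let $h_1,\dots,h_K$ be finite sums of tensor profiles over one field, whose total width on each layer $\ell$ is at most $w_\ell$. Suppose that nonnegative numbers $R_0,\dots,R_K$ and $z_1,\dots,z_K$ satisfy, for every user $k$,*
$$h_j(F_k)+z_j\ge R_j\quad(j\in[K]\setminus\{k\}),\qquad R_0+\sum_{j=1}^K\big(h_j(F_k)+z_j\big)\le C_k.\tag{3}$$
*Then, in both models, messages $M_j$ of rates $bR_j-o(b)$ can be delivered to their intended users.*

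*Proof.* Put $h_0=0$ and $z_0=R_0$. Fix $\epsilon>0$. Choose $n$ large, then $q$, and then $b$ large. Let $\Lambda=(b-b^{2/3})/\log q$ and $T=n\Lambda$. A packet of layer $\ell$ will carry $\lfloor\Lambda w_\ell\rfloor$ field symbols.

Place the tensor codes on disjoint symbol positions, and let $\mathcal V_j$ be the direct sum of those belonging to $h_j$. With probability at least $1-\epsilon$, every user $k$ receives $T(C_k\pm\epsilon)$ symbols and sees $T(h_j(F_k)\pm\epsilon)$ dimensions of each $\mathcal V_j$. Assume this event.

Let $M_j$ have $\lfloor T(R_j-(K+4)\epsilon)^+\rfloor$ symbols. A uniformly random linear map sends $M_j$ to a pair $(c_j,u_j)$, where $c_j\in\mathcal V_j$ and $u_j$ has $\lfloor T(z_j-(K+2)\epsilon)^+\rfloor$ symbols. Transmit
$$\sum_jc_j+\Gamma(u_0,\dots,u_K),$$
where $\Gamma$ is a uniformly random linear map into the whole input space.

User $k$ first reduces its observation modulo the projection of $\bigoplus_j\mathcal V_j$. By (3), the quotient has dimension at least $T(\sum_jz_j-(K+1)\epsilon)$. Unless all $u_j$ are empty, this exceeds their total length by at least $T\epsilon$. A uniformly random linear map with $s$ spare dimensions fails to be injective with probability at most $q^{-s}$. So the user recovers all $u_j$ with probability tending to one.

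It then subtracts their contribution. The supports are disjoint, so it obtains the projection of each $c_j$ separately. For $j\ne k$, this projection together with $u_j$ is a uniformly random linear image of $M_j$, in a space of dimension at least $T(R_j-(K+3)\epsilon)-1$. Hence $M_j$ is also recovered. Some fixed choice of the maps therefore has block error at most $2\epsilon$.

In the Gaussian model, use the packets as the binary digits of $X_t\in[0,1)$. Every nonempty packet has room to end with $\lceil\sqrt b\rceil$ zeros. Rounding $Y_{k,t}$ to the nearest multiple of $2^{\lceil\sqrt b\rceil}$ recovers the first $L_k[t]$ packets with probability tending to one. Since $n$ is fixed, the block error is at most $3\epsilon$ for large $b$.

Finally, use independent random outer codes across blocks, one for each message. By Fano's inequality, the channel from the inner message $M_j$ to each intended estimate has mutual information at least $(1-3\epsilon)H(M_j)-1$. Rates below this are achievable with vanishing error. Since $\epsilon$ is arbitrary, the claim follows. $\square$

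## V. Proof of Theorem 1

### A. Preliminary Results

Let $X^n$ be a random input to the erasure model, and let $J$ be a finite random variable. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, independent of $(X^n,J)$. For $x\in\mathcal K$, let $O(x)$ consist of the packets $X_t(\ell)$ with $U_t\le x_\ell$. An **entropy profile** is a function
$$h(x)=\frac1{nb}H\big(O(x)\mid U^n,J\big).\tag{4}$$
Call a continuously differentiable function $h$ on $\mathcal K$ **admissible** if $h(0)=0$, $0\le\nabla h\le w$, and $\nabla h(y)\le\nabla h(x)$ whenever $x\le y$. The next two lemmas hold for every $K$ and are proved in the appendix.

**Lemma 2.** *Every entropy profile is admissible.*

**Lemma 3.** *Let $0\le f\le f_\infty$, $j\in[K]$ and $\epsilon>0$. There is an entropy profile with*
$$h(F_k)\ge\alpha f-\epsilon\quad(k\ne j),\qquad h(F_j)\le C_j-(1-\mu)f+\epsilon .$$
*In the erasure model the same holds if $f\le f_b/b$ for some $b$.*

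An admissible function is concave on each segment between points $x\le y$ of $\mathcal K$, and
$$\nabla h(y)\cdot(y-x)\le h(y)-h(x)\le\nabla h(x)\cdot(y-x).\tag{5}$$
It also obeys Jensen's inequality for mixtures of a chain $x^0\le x^1\le\dots\le x^r$. Indeed, the mixture of $x^1,\dots,x^r$ dominates $x^0$, so we can split off $x^0$ and use induction. It need not be concave in other directions, and pair profiles exploit this.

### B. Converse

We prove that, under (S), every admissible $h$ satisfies
$$h(F_1),\,h(F_2)\ge R\ge0\quad\Longrightarrow\quad h(F_3)\ge R-\Delta(R).\tag{6}$$
Apply (6) to the profile of Lemma 3 with $j=3$ and $R=(\alpha f-\epsilon)^+$. Since $\Delta$ is nondecreasing, letting $\epsilon\to0$ gives $\gamma f\le C_3+\Delta(\alpha f)$. This proves both upper bounds.

To prove (6), fix $\epsilon>0$. Choose a smooth, concave, nondecreasing $\psi$ with $\psi(0)=0$, $\psi'\le1$, $\psi\le R$ and $\psi(R)\ge R-\epsilon$. Then $\psi\circ h$ is admissible and at most $h$. We may therefore assume that $h\le R$ everywhere and that $h(F_1),h(F_2)\ge R-\epsilon$. Write $c=F_3$.

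*Step 1: the part below $g$.* Let $v$ be the average of $\nabla h$ on the segment from $c\wedge g$ to $g$. Then $\nabla h(g)\le v\le\nabla h(c\wedge g)\le w$, and
$$h(g)-h(c\wedge g)=v\cdot(g-c)^+.$$
By (5), $h(c\wedge g)\ge v\cdot(c\wedge g)$. Hence $h(g)\ge v\cdot g$, and $M:=R-h(g)\ge0$ satisfies
$$v\cdot g+M\le R.\tag{7}$$

The segment from $c$ to $c\vee g$ is an upward translate of the previous segment. So $h(c\vee g)-h(c)\le v\cdot(g-c)^+$. With $\tilde c=(c\vee g)\wedge a$, monotonicity gives
$$R-h(c)\le v\cdot(g-c)^+ +R-h(\tilde c).\tag{8}$$

*Step 2: the part between $g$ and $a$.* Take $y\in[0,1]^{\mathcal L_1}$ and $y'\in[0,1]^{\mathcal L_2}$. Define the vector $x(y,y')$ to equal $a_\ell-y_\ell(a_\ell-g_\ell)$ on $\mathcal L_1$, the same expression with $y'$ on $\mathcal L_2$, and $g_\ell$ elsewhere.

If adjacent layers $\ell,\ell+1$ do not lie in the same $\mathcal L_i$, then for one of $k=1,2$ we have $a_{\ell+1}=F_k(\ell+1)\le F_k(\ell)=g_\ell$. So $x(y,y')\in\mathcal K$ as soon as its entries are nonincreasing across adjacent layers within each $\mathcal L_i$.

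At such points put $D(y,y')=R-h(x(y,y'))$, and let $\omega_\ell=v_\ell(a_\ell-g_\ell)$. Since $x(y,y')\ge g$, $x(0,y')\ge F_1$ and $x(y,0)\ge F_2$, we have:

- $D\le M$, $D(0,y')\le\epsilon$ and $D(y,0)\le\epsilon$;
- $D$ is nondecreasing, with slope at most $\omega_\ell$ in coordinate $\ell$;
- $D$ is convex between comparable points.

Let $\kappa^1,\kappa^2$ be the restrictions of $\kappa$ to $\mathcal L_1,\mathcal L_2$, so that $\tilde c=x(\kappa^1,\kappa^2)$. Put
$$N_i(s)=\sum_{\ell\in\mathcal L_i:\ \kappa_\ell>s}\omega_\ell .$$
By symmetry, assume that (S) holds for $i=2$. Let $y^s$ be the indicator of $\{\ell\in\mathcal L_2:\kappa_\ell>s\}$. Condition (S) ensures that $x(\kappa^1,y^s)\in\mathcal K$. The vectors $y^s$ form a finite chain with $\int_0^1y^s\,ds=\kappa^2$. Hence
$$D(\kappa^1,\kappa^2)\le\int_0^1D(\kappa^1,y^s)\,ds.\tag{9}$$

Fix $s$, and put $M_s=\min(M,N_2(s))$. The listed properties give $D(\mathbf 1,y^s)\le M_s+\epsilon$. For $\tau\in[0,1]$, both $x(\tau\mathbf1,y^s)$ and its minimum with $x(\kappa^1,y^s)$ lie in $\mathcal K$. Therefore
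$$
\begin{aligned}
D(\kappa^1,y^s)&\le D(\kappa^1\vee\tau\mathbf1,\,y^s)\\
&\le D(\tau\mathbf1,y^s)+\sum_{\ell\in\mathcal L_1}\omega_\ell(\kappa_\ell-\tau)^+\\
&\le\epsilon+\tau M_s+\int_\tau^1N_1(t)\,dt .
\end{aligned}
$$
Choose $\tau=\inf\{t\ge0:N_1(t)\le M_s\}$. As $N_1$ is nonincreasing, (9) becomes
$$R-h(\tilde c)\le\epsilon+\int_0^1\!\!\int_0^1\min\{M,N_1(t),N_2(s)\}\,dt\,ds.\tag{10}$$

*Step 3: a feasible point of (1).* For each $i$, lay intervals $I_\ell$ of lengths $\omega_\ell$, $\ell\in\mathcal L_i$, end to end from $0$, in order of decreasing $\kappa_\ell$. Let $\pi_{\ell\ell'}$ be the length of $I_\ell\cap I_{\ell'}\cap[0,M]$. By (7), $(v,\pi)$ is feasible in (1).

The integrand in (10) is the total $\pi$-mass of the pairs with $\kappa_\ell>t$ and $\kappa_{\ell'}>s$. So the integral equals $\sum\pi_{\ell\ell'}\kappa_\ell\kappa_{\ell'}$. With (8), this gives $R-h(c)\le\Delta(R)+\epsilon$, and (6) follows.

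### C. Achievability

Let $R=\alpha f^\sharp$, and take an optimal $(v,\pi)$ in (1). For each $(\ell,\ell')$ use a pair profile of mass $\pi_{\ell\ell'}$ with thresholds $g,a$. These profiles use width at most $v_\ell$ on layer $\ell$. Fill the rest of $v_\ell$ with a threshold profile at $g_\ell$. The sum is
$$h_3(x)=v\cdot(x\wedge g)+\sum_{\ell,\ell'}\pi_{\ell\ell'}\big[1-(1-\theta_\ell)(1-\theta_{\ell'})\big].$$
It equals $r:=v\cdot g+\sum\pi_{\ell\ell'}\le R$ at $F_1$ and $F_2$, and $r-\Delta(R)$ at $F_3$.

Apply Proposition 1 with $h_1=h_2=0$, $z_1=z_2=R$, $z_3=R-r$, $R_0=\alpha_0f^\sharp$ and $R_1=R_2=R_3=R$. Conditions (3) reduce to
$$\gamma f^\sharp\le\min(C_1,C_2),\qquad \gamma f^\sharp-\Delta(R)\le C_3,$$
and both hold. $\square$

### D. Proof of Corollary 1

Define (4) with an independent $U_{t,\ell}$ for each packet, and replace $\mathcal K$ by $[0,1]^m$. Lemma 2 still holds, as shown in the appendix. Condition (S) served only to keep points inside $\mathcal K$, so (6) now holds without it.

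Let $J$ be the common message. Fano's inequality gives $h(F_1),h(F_2)\ge R-\epsilon$ and $h(F_3)\le C_3-R_0+\epsilon$. So (6) yields $R_0+R\le C_3+\Delta(R)$. The other two bounds are single-user capacities.

Lemma 1 depends only on the numbers of received packets, so Proposition 1 also applies to this channel. Use the profile $h_3$ above with $R_3=R$, $z_3=R-r$ and $R_1=R_2=z_1=z_2=0$. $\square$

## VI. Proof of Theorem 2

*Converse.* Apply Theorem 1 with user 2 in the role of user 3. Then $g=F_1\wedge F_3\le F_2$ and $\kappa=(1-\lambda,\lambda)$. Also $w_\ell(a_\ell-g_\ell)=D_0$ on both layers, and $w\cdot g+D_0=C$.

There is a single mass $\pi$, and the constraints in (1) force $v\ge(\pi/D_0)\,w$. Thus $R\ge\pi C/D_0$, and so $\Delta(R)\le\lambda(1-\lambda)D_0R/C$. This gives the stated upper bound.

*Achievability.* Let $f$ be the claimed rate. Put
$$R=\alpha f,\qquad \tau=R/C,\qquad d=\lambda(1-\lambda)\tau D_0,$$
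so that $\gamma f-d=C$. Since $\gamma\ge3\alpha$ and $D_0\le C$, we have $\tau\le4/11$. Use three profiles:

- $h_2$ is a pair profile of mass $\tau D_0$ with thresholds $g,a$, so its widths are $\tau w$;
- $h_3$ is a threshold profile on layer 1 at $F_2(1)$, of width $(1-\lambda)\tau w_1$;
- $h_1$ is a threshold profile on layer 2 at $F_2(2)$, of width $\lambda\tau w_2$.

The total widths are at most $2\tau w\le w$. By (2), each $h_j$ takes a common value $r_j\le R$ at the two users other than $j$, and the value $r_j-d$ at user $j$. Take $R_j=R$, $z_j=R-r_j$ and $R_0=\alpha_0f$. The second condition in (3) reads $\gamma f-d\le C$ for every user, so Proposition 1 applies. $\square$

## VII. Proof of Theorems 3 and 4

### A. The Channel

The construction puts one user at each vertex of a box inside $\mathcal K$, and one user near its center. The vertex users impose lower bounds on an entropy profile. The central user imposes an upper bound on their average.

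Let $\rho$ be a polymatroid on $[p]$, and let $K=2^p+1$. Put
$$\sigma=\sum_e\rho(e),\qquad\bar\rho=2^{-p}\sum_{A\subseteq[p]}\rho(A),\qquad G=\sum_e(p+1-e)\rho(e),$$
$$\delta=\frac1{2p+2},\qquad\eta=\frac{1}{2^{p+3}p^2},\qquad\beta=4p^2\sigma+1,\qquad R=G+\beta .$$
Number the layers $0,\dots,p+1$, with widths
$$w_0=\frac{(K-1)R+\bar\rho-\sigma/2}{1-\eta},\qquad w_e=\frac{\rho(e)}\delta\quad(e\in[p]),\qquad w_{p+1}=\frac\beta\delta .$$

For $e\in[p]$ let $g_e=(p+1-e)\delta$ and $a_e=g_e+\delta$. For $A\subseteq[p]$ let $x^A_e=a_e$ if $e\in A$, and $x^A_e=g_e$ otherwise. Index the first $K-1$ users by the subsets $A$, and set
$$F_A=\Big(1,\ x^A,\ \delta\big(1-\rho(A)/\beta\big)\Big),\qquad F_K=\Big(1-\eta,\ \frac{g+a}2,\ 0\Big).$$
These vectors lie in $\mathcal K$, because $a_1=1/2$, $a_{e+1}=g_e$, $g_p=\delta$ and $\rho(A)\le\sigma<\beta$.

Define $f_\rho=\binom K2R$. At $\mu=1-2/K$ we have $\alpha_0=0$, $\alpha f_\rho=R$ and $(1-\mu)f_\rho=(K-1)R$.

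Since $\eta(K-1)R\ge\sigma/2$, we have $w_0\ge(K-1)R$. Using subadditivity of $\rho$, we get
$$C_K=(K-1)R+G+\bar\rho,\qquad C_A=w_0+G+\sum_{e\in A}\rho(e)+\beta-\rho(A)\ge KR.\tag{11}$$

### B. Converse

Suppose $f_\infty\ge f_\rho$, and put $\xi=(1-\mu)(f_\infty-f_\rho)\ge0$. We show that $\xi=0$ and that $\rho$ is almost entropic. This proves parts 1 and 3 of Theorem 3.

By Lemma 3 and (11), for each $\epsilon>0$ there is an entropy profile with
$$h(F_A)\ge R-\epsilon\quad\text{for all }A,\qquad h(F_K)\le G+\bar\rho-\xi+\epsilon.\tag{12}$$
Let $H_A=h(1,x^A,0)$. By (5), removing the last layer from $F_A$ costs at most $\beta-\rho(A)$. Hence the slacks
$$s_A:=H_A-G-\rho(A)+\epsilon$$
are nonnegative. Let $\bar s$ be their average.

The box $\{(1,x,0):g\le x\le a\}$ lies in $\mathcal K$. Applying concavity to one coordinate at a time gives
$$h\Big(1,\frac{g+a}2,0\Big)\ge2^{-p}\sum_AH_A=G+\bar\rho+\bar s-\epsilon.\tag{13}$$

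Next we bound the contribution of layer 0. Let $y=(1-\eta,g,0)$. By (5) and monotonicity of the gradient, for each $e\in[p]$,
$$\delta\,\partial_eh(y)\ge\delta\,\partial_eh(1,g,0)\ge H_{\{e\}}-H_\varnothing\ge\rho(e)-s_\varnothing .$$
Applying (5) between $0$ and $y$, we obtain
$$G+s_\varnothing\ge H_\varnothing\ge h(y)\ge\nabla h(y)\cdot y\ge(1-\eta)\,\partial_0h(y)+G-\frac{p(p+1)}2s_\varnothing .$$
Therefore $\partial_0h(y)\le4p^2s_\varnothing$. Since $F_K\ge y$,
$$h\Big(1,\frac{g+a}2,0\Big)-h(F_K)\le\eta\,\partial_0h(y)\le2^{-p-1}s_\varnothing\le\frac{\bar s}2.\tag{14}$$

Combining (12)–(14) yields $\xi+\bar s/2\le2\epsilon$. As $\epsilon$ is arbitrary, $\xi=0$. Moreover, $0\le s_A\le2^{p+2}\epsilon$ for every $A$, so
$$|H_A-H_\varnothing-\rho(A)|\le2^{p+2}\epsilon .$$

Finally, let $O_e$ consist of the packets $X_t(e)$ with $g_e<U_t\le a_e$. By (4),
$$H_A-H_\varnothing=\frac1{nb}H\big((O_e)_{e\in A}\ \big|\ O(1,g,0),U^n,J\big).$$
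As a function of $A$, this is a nonnegative combination of entropy functions, so it is almost entropic. Letting $\epsilon\to0$ shows that $\rho$ is almost entropic.

### C. Achievability

First let $\rho$ be linear. Let $h_K$ be the sum of two profiles:

- the tensor profile of $\rho$ on layers $1,\dots,p$, with thresholds $g,a$;
- the threshold profile at $1$ on layer $p+1$, of width $w_{p+1}$.

The first has widths exactly $w_e$. By (2),
$$h_K(F_A)=G+\rho(A)+\big(\beta-\rho(A)\big)=R,\qquad h_K(F_K)=G+\bar\rho .$$

Now let $\rho$ be almost linear, and choose linear polymatroids $\rho'\to\rho$. We may assume $\rho'(e)\le\rho(e)$ for all $e$. To arrange this, replace $V_e$ by zero where $\rho(e)=0$, and rescale by factors tending to one. The profile built from $\rho'$ then fits in the channel. Its values at the users are eventually within any given $\epsilon$ of those displayed.

Apply Proposition 1 with $R_0=z_K=0$, $h_A=0$, $z_A=R-\epsilon$, and all other message rates equal to $R-\epsilon$. Conditions (3) follow from (11). Hence $f_\infty\ge f_\rho$, which completes the proof of Theorem 3. $\square$

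### D. Proof of Theorem 4

We use three known results.

**Fact A** (Kühne and Yashfe [16]; Yashfe [17]). There are a finitely presented group with undecidable word problem and an algorithm that maps each word to a finite list of matroids, with the following property. If the word is nontrivial, some matroid on the list is almost multilinear. If it is trivial, none is almost entropic.

This is the reduction by which [17, Section 7] proves its main theorem, and the first implication comes from [16]. "Almost multilinear" means almost linear with arbitrary fields allowed. The two notions agree, because every representable matroid is representable over a finite field [20]. Apply this to the union of bases of the subspaces.

**Fact B** (Chen [18, Theorem 1]). Let $\mathcal C\subseteq\mathbb R^3$ be the closed conic hull of a computably enumerable set of rational vectors. There are $p$ and an integer matrix $L$ with
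$$\mathcal C=\overline{L(\mathcal E_p)}=\overline{L(\mathcal R_p)}.$$
Here $\mathcal E_p$ is the almost entropic cone on $[p]$, and $\mathcal R_p$ is the closed conic hull of the rank functions of subspace arrangements over $\mathbb F_2$.

**Fact C** (Wilkie [21]). Every subset of $\mathbb R$ definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.

*Part 1.* Given a word, construct the channel of Section VII-A for the rank function $\rho$ of each matroid on its list. All parameters are rational and computable. By Theorem 3 and Fact A, the word is nontrivial exactly when $f_\infty=f_\rho$ for one of these channels. An algorithm for this equality would solve the word problem.

*Part 2.* Apply Fact B to the vectors $(1,1/i,1/i^2)$, $i\ge1$. Take $K=2^p+1$ and $m=p+2$. Let $\mathcal T$ be the set of polymatroids on $[p]$ whose channels satisfy $f_\infty=f_\rho$.

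Direct sums show that every element of $\mathcal R_p$ is almost linear. So Theorem 3 gives $\mathcal R_p\subseteq\mathcal T\subseteq\mathcal E_p$, and hence $\overline{L(\mathcal T)}=\mathcal C$.

Suppose that $f_\infty$ has a finite formula. The channel depends rationally on $\rho$, so $\mathcal T$ is definable. Linear images and closures preserve definability. Thus $\mathcal C$ is definable, and so is
$$\Sigma=\{s:(1,s,s^2)\in\mathcal C\}.$$
The points of $\mathcal C$ with first coordinate one are the vectors $(1,\mathbb ES,\mathbb ES^2)$, where $S$ is a random variable on the compact set $\{0,1,\frac12,\frac13,\dots\}$. Such a point has the form $(1,s,s^2)$ exactly when $S$ has zero variance. Hence $\Sigma=\{0,1,\frac12,\frac13,\dots\}$, which contradicts Fact C. $\square$

## VIII. Conclusion

On a non-degraded fading channel, a multicast message can be encoded so that its packets on different layers overlap at the user who does not want it. For the three-user classes above, a linear program gives the best overlap at high SNR, and product-matrix codes attain it. With more users, the possible overlaps encode the representation problem for polymatroids. This rules out a general formula for the high-SNR rate.

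Several questions remain. We have not determined the rate of every three-user channel, and we do not know whether (S) can be removed. The undecidability result concerns the limit $b\to\infty$, and does not settle the problem at a fixed packet length or SNR. Smaller caches and optimized placement are also open.

## Appendix: Proof of Lemmas

*Proof of Lemma 1.* On layer $e$, the observation applies an $s_e\times(G_e+n_e)$ Vandermonde matrix to the coefficient vectors. This matrix has rank $\min(s_e,G_e+n_e)$, and its first $G_e$ columns have rank $\min(s_e,G_e)$. After row operations and removal of zero rows, it takes the form
$$\begin{pmatrix}A_e&*\\0&B_e\end{pmatrix}.$$
Here $A_e$ has full row rank $\min(s_e,G_e)$, and $B_e$ has full row rank $u_e=n_e\langle(s_e-G_e)/n_e\rangle$.

The vectors $Q_{e,i}$ are free and occur only on layer $e$. So the upper rows contribute $\sum_eP_e\min(s_e,G_e)$ dimensions, independently of all the lower rows.

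The lower rows apply $\phi_e$ to the first factor of the tensor and $B_e$ to factor $e$. Choose a basis of the dual of $\mathbb F_q^{n_e}$ whose first $u_e$ elements span the row space of $B_e$. In the product basis, the span of the lower rows of all layers is a direct sum over the multi-indices $(i_e)_{e\in E}$. The summand at $(i_e)$ is the sum of the row spaces of those $\phi_e$ with $i_e\le u_e$. Its dimension is $\rho_0(\{e:i_e\le u_e\})$. Summing over the $\Pi$ multi-indices gives $\Pi\,\hat\rho_0((u_e/n_e)_e)$. $\square$

*Proof of Lemma 2.* Give each slot $t$ its own vector $x^t\in\mathcal K$. Let $O_{-t}$ and $U_{-t}$ be the observations and the uniform variables of the other slots. By the chain rule, the entropy in (4) equals
$$H(O_{-t}\mid U_{-t},J)+\sum_\ell x^t_\ell\,H\big(X_t(\ell)\mid X_t(1),\dots,X_t(\ell-1),O_{-t},U_{-t},J\big).$$
This is affine in each $x^t$. Setting all $x^t=x$ shows that $h$ is a polynomial, with
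$$\partial_\ell h(x)=\frac1{nb}\sum_tH\big(X_t(\ell)\mid X_t(1),\dots,X_t(\ell-1),O_{-t}(x),U_{-t},J\big).$$
Each summand lies in $[0,w_\ell b]$. Increasing $x$ adds packets to $O_{-t}(x)$, which cannot increase the summand. Also $h(0)=0$.

For independent erasures, the entropy is affine in the success probability of each single packet. The derivative is the same sum, with $X_t(\ell)$ conditioned on $J$ and on all other received packets and their erasure pattern. The same conclusions follow on $[0,1]^m$. $\square$

*Proof of Lemma 3.* Take a sequence of reliable codes of source rate $bf'$ at scale $b$, and let $J=(Z_j,W_{d_j})$.

Consider first the erasure model. Write $O_k$ for the packets received by user $k$. User $j$ lacks $(1-\mu)nbf'$ bits of its file. Fano's inequality gives
$$(1-\mu)nbf'-o(n)\le I(W_{d_j};O_j\mid Z_j,L_j^n)\le nb\,\big(C_j-h(F_j)\big).$$
For $k\ne j$, the subfile $W_{d_k}^{jk}$ is independent of $(J,Z_k)$ and is decoded by user $k$. Hence
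$$\alpha nbf'-o(n)\le I(W^{jk}_{d_k};O_k\mid J,Z_k,L_k^n)\le nb\,h(F_k).$$

In the Gaussian model, form packets from the leading binary digits of the fractional part of $X_t$, and define $O_k$ and $h$ from these packets. Let $Q_t=\lfloor X_t\rfloor$. The power constraint gives $\frac1n\sum_t\mathbb EQ_t^2\le4$, so $H(Q^n)\le c_0n$ for an absolute constant $c_0$.

Given $(Q^n,O_k,L_k^n)$, the output $Y_{k,t}$ is a known shift of $r_t+\zeta_{k,t}$, with $r_t\in[0,1)$. By the Gaussian entropy bound, these outputs carry at most $n/2$ further bits about the files. Thus, for any functions $V,V'$ of the files,
$$I(V;Y_k^n\mid V',L_k^n)\le I(V;O_k\mid V',L_k^n)+(c_0+\tfrac12)n .$$
Both Fano bounds therefore persist, with an error $O(1/b)$ after division by $nb$.

If $f\le f_\infty$, there are arbitrarily large $b$ with an achievable $f'\ge f-\epsilon/2$. Taking $b$ and then $n$ large proves the lemma. The erasure model has no $O(1/b)$ term, so there any single $b$ with $f\le f_b/b$ suffices. $\square$
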